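# Semidefinite trimming algorithms for smooth sub-Gaussian clusters in an unknown metric and their robustness

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider groups in $\mathbb R^d$, each holding at least a fraction $w$ of the data and each drawn from its own unknown density. Tails and scores of the densities are assumed to be sub-Gaussian relative to a common unknown matrix, with a fixed balance constant. This is a nonparametric form of Hathaway's constraints. We design an affine equivariant trimming algorithm that solves a short sequence of semidefinite programs of size polynomial in the number $n$ of observations. Given $(d+1)^{\operatorname{polylog}(1/w)}$ observations, it estimates the within-cluster scatter up to a factor $\operatorname{polylog}(1/w)$ without any separation. At Mahalanobis separation $\operatorname{polylog}(1/w)$ it also recovers the number of groups and nearly all labels. Both statements hold under $(1-\gamma)wn/2$ arbitrary replacements, for any fixed $\gamma>0$, and for clustering the factor $1/2$ is best possible. Under $w^2n/2$ replacements, $(d+1)^{O(\ln(1/w))}$ observations and separation $O(\sqrt{\ln(1/w)})$ suffice. This exponent matches the statistical query lower bound for homoscedastic normal groups.

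**AMS subject classifications** Primary 62H30, secondary 62F35, 90C22

**Key words and phrases** statistical clustering; trimming; HDBT constraints; breakdown point; affine equivariance; sums of squares.

## 1 Introduction

### 1.1 Background

A clustering method should not depend on the coordinates, it should resist outliers, and it should be computable. Gallegos and Ritter [12] achieved the first two aims for heteroscedastic normal groups. They imposed the *HDBT constraints* $V_j\succeq cV_l$ of Hathaway [14] on the covariance matrices and derived the Trimmed Determinant Criterion, TDC. Unlike the eigenvalue constraints of García-Escudero et al. [13], these constraints are affine equivariant. The covariance estimates of the TDC are robust without separation. On well-separated data with $g$ groups of equal size, the breakdown point of its means approaches $1/(2g)$.

The third aim remained open. The theorems of [12] concern a global optimum over all partitions, whereas the algorithm is a local search that disregards the constraints. Moreover, the separation condition contains the factor $c^{-2d}$.

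Later work shows where the difficulty lies. Let $w$ be the smallest cluster proportion. If a metric in which the clusters are small is *given*, then sum-of-squares relaxations cluster sub-Gaussian groups at separation $O(\sqrt{\ln(1/w)})$ in quasi-polynomial time; see Hopkins and Li [15], Kothari et al. [18], and Diakonikolas et al. [9]. An equivariant method has to *find* that metric. Brubaker and Vempala [5] do so for normal groups under a strong condition on their overlap. In general, thin parallel clusters with unequal weights can imitate one normal population so well that statistical query algorithms need $d^{\Omega(g)}$ resources [11]. The robust algorithms for general normal mixtures [2, 8, 16] have exponents that grow at least linearly in $g$, even for equal weights. Bakshi et al. [3] extend this approach to certain non-normal populations, at a cost quasi-polynomial in $d$ for fixed $g$.

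Buhai and Steurer [6] observed that a lower bound on the weights limits such imitation. For normal groups with one common covariance matrix, they separate some pair of clusters in quasi-polynomial time, and all clusters in special cases. For the same model, Anderson et al. [1] obtain a full clustering in time $d^{O(\ln^2(1/w))}f(1/w)$, with a triply exponential $f$ and a contamination much smaller than $w$. Diakonikolas et al. [10] prove a statistical query lower bound $d^{\Omega(\ln g)}$.

These upper bounds depend on the exact moments of the homoscedastic normal model. We show that neither normality nor homoscedasticity is needed. A nonparametric HDBT constraint yields a (poly)logarithmic exponent, with no additional factor $f$, and it does so up to the breakdown point of the TDC.

### 1.2 Outline

In Sect. 2 we introduce the model, a convex relaxation of trimmed clustering, and the algorithm. Section 3 shows that the algorithm finds the within-cluster metric without any separation, Theorem 3.4. Section 4 shows that it finds separated clusters and their number, and that it tolerates essentially the largest possible number of replacements, Theorem 4.3. Section 5 evaluates the bounds in the two regimes named in the abstract.

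The main idea is that the within-cluster scale can be read from the *rim* of the data. If the clusters are thin in a direction $v$, then the outermost one ends in a cliff, and there are too few outliers to fill it. No mixture of wide, smooth populations has such a cliff. If the clusters are wide in direction $v$, then the rim is too sparse to be covered by thin clusters of the required size. The balance constraint transfers what is seen at the rim to all clusters. Both arguments need only polynomials of polylogarithmic degree, because each observation serves as a centre of expansion for its own cluster.

Several ingredients are borrowed. Moment relaxations go back to Lasserre [19] and weights on pairs of observations to Peng and Wei [20]. The use of a weight bound to control the tails is from [6]. The first estimate in Lemma 4.1 follows [15, 18]. Improving a metric by a constant factor per round is familiar from Kamath et al. [17].

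Our results are theoretical, and the constants are far too large for practical use. We measure cost by the number and size of the semidefinite programs, which we assume to be solved exactly.

### 1.3 Notation

The clean data set is $D=(x_1^\circ,\dots,x_n^\circ)$. Its indices are partitioned into natural clusters $P_1,\dots,P_g$ of sizes $n_j\ge u$. The integer $u$ is known; $g$ need not be. The observed data $x_1,\dots,x_n$ arise from $D$ by replacements, which may depend on $D$ in any way. The Löwner ordering is $\preceq$, the Euclidean norm is $|\cdot|$, and $|x|_V=(x^TV^{-1}x)^{1/2}$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

## 2 Statistical model, relaxation, and algorithm

Let $V\succ0$ and $0<c\le1$. Consider a density $f\in W^{1,1}(\mathbb R^d)$ with mean $m$, let $X\sim f$, and call $\rho_f=-V\nabla f/f$ its scaled score. We write $f\in\mathcal F(V,c)$ if, for all $v\in\mathbb R^d$ and all integers $q\ge1$,
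$$
E\big(v^T(X-m)\big)^{2q}\le(q\,v^TVv)^q,\qquad E\big(v^T\rho_f(X)\big)^{2q}\le(q\,v^TVv/c)^q. \tag{1}
$$
In our model the $x_i^\circ$ are independent, and those in $P_j$ have a density $f_j\in\mathcal F(V,c)$ with mean $m_j$. We write $X_j\sim f_j$. The constant $c$ is known, whereas $V$ and the $f_j$ are not.

Integration by parts gives Stein's identity
$$
E\,V\nabla h(X)=E\,\rho_f(X)h(X) \tag{2}
$$
for smooth $h$ such that $h$ and $\nabla h$ grow at most polynomially. By (2) with linear $h$ and Cauchy–Schwarz, the covariance matrix $V_j$ of $f_j$ satisfies $cV\preceq V_j\preceq V$. Hence the HDBT constraints hold.

### 2.1 Examples

(a) Since $(2q-1)!!\le q^q$, the class contains all normal densities with $cV\preceq V_j\preceq V$. Thus every normal model with HDBT constant $c$ is covered by $\mathcal F(V_1/c,c^2)$.

(b) It contains every density $e^{-\psi}$, $\psi\in C^2$, with $V^{-1}\preceq\nabla^2\psi\preceq V^{-1}/c$. The first bound in (1) is the moment inequality of Brascamp and Lieb [4]. The second follows by induction from $E(\partial\psi)^{2q}=(2q-1)E(\partial\psi)^{2q-2}\partial^2\psi$, where $\partial$ is the derivative along $Vv$.

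(c) Let $c\le1/4$ and let $Y$ be *any* random vector that satisfies the first bound in (1) with $V/4$. Add independent noise $N\sim N(0,cV)$. The density of $X=Y+N$ is in the class by the inequalities of Minkowski and Jensen, since $\rho_f(X)=E[N/c\mid X]$. Clusters may therefore be skewed or multimodal, each in its own way.

### 2.2 Parameters and regular data sets

For polynomials, write $h\sqsubseteq h'$ if $h'-h$ is a sum of squares. We use the following theorem of Diakonikolas, Hopkins, Pensia, and Tiegel [9].

*There is an absolute constant $\kappa_0\ge1$ with the following property. If a centred random vector $Y$ satisfies $E(v^TY)^{2q}\le q^q|v|^{2q}$ for all $v$ and $q$, then $E(v^TY)^{2q}\sqsubseteq(\kappa_0q)^q|v|^{2q}$ for all $q$, as polynomials in $v$.*

Consequently, both bounds in (1) hold in the sense of $\sqsubseteq$ when the factor $q$ is replaced with $\kappa_0q$. Put $\kappa=12\kappa_0$.

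The user chooses $\Lambda>0$, and the algorithm will tolerate $e^{-2\Lambda}u/2$ replacements. Let $\eta=1-e^{-\Lambda}$, choose an integer $L\ge\max\{10,\Lambda,\ln(n/(\eta u))\}$, and put
$$
\Gamma=\frac{1000\,\kappa L}{\Lambda\sqrt c},\qquad t=\lceil L\Gamma^{10}\rceil,\qquad p=4L,\qquad R=\sqrt{8\kappa p},
$$
$$
\delta=\frac1{8\Gamma^3},\qquad \tau=e^{-3L},\qquad U=e^{-\Lambda}u,\qquad r=n-\lfloor U/2\rfloor .
$$
The number of retained observations is $r$. We shall often use
$$
u-2(n-r)\ge\eta u,\qquad \tau n\le e^{-10}\eta U,\qquad \tau n\le\eta^2U,\qquad g/\eta\le e^L,\qquad 4^{-p}\le\tau. \tag{3}
$$
We call $D$ *regular* if the following two affine invariant conditions hold for all $j$.

(R1) There is $P_j'\subseteq P_j$ with $\#P_j'\ge(1-\tau)n_j$ such that $\sum_{i\in P_j'}h(x_i^\circ)^2\le(1+\tau)n_jEh(X_j)^2$ for all polynomials $h$ of degree $\le3t$.

(R2) For every half-space, the number of points of $P_j$ in it differs from its expectation by at most $\tau n_j$.

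### 2.3 Lemma

If $u\ge(d+1)^{24t}$, then $D$ is regular with probability at least $1-u^{-1/4}$.

**Proof.** Let $H(x)$ be the vector of an $L^2(f_j)$-orthonormal basis of the polynomials of degree $\le3t$. It has $N\le(d+1)^{3t}$ entries, and $E|H(X_j)|^2=N$. Put $P_j'=\{i\in P_j:|H(x_i^\circ)|^2\le\sqrt{n_j}\}$. By Markov's inequality, $P_j'$ is too small with probability at most $N/(\tau\sqrt{n_j})$.

The matrix $n_j^{-1}\sum_{P_j'}H(x_i^\circ)H(x_i^\circ)^T$ has expectation $\preceq I$, and its mean squared Frobenius deviation is at most $N/\sqrt{n_j}$. By Chebyshev's inequality, (R1) therefore fails for some $j$ with probability at most $2gN/(\tau^2\sqrt u)\le u^{-1/4}/2$.

By the Vapnik–Chervonenkis inequality [7, Ch. 12 and 13], (R2) fails for a given $j$ with probability at most $8(n_j+1)^{d+1}e^{-n_j\tau^2/32}$. This is at most $1/n_j$, because $d+1\le n_j^{1/8}$ and $\tau^2/32\ge n_j^{-1/8}$. Finally, $g/u\le u^{-1/4}/2$. □

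### 2.4 The relaxation

Let $\theta=(\mu,B,S)$ be indeterminates, where $\mu$ is a $d$-vector and $B,S$ are $d$ by $d$ matrices. The vector $\mu$ stands for a cluster mean and $W=BB^T$ for $V$. We impose the relation $BB^T+SS^T=I$, which expresses $W\preceq I$. Two more vectors of indeterminates, $\xi$ and $\rho$, stand for a point of a population and its scaled score.

For polynomials in these indeterminates, $\sqsubseteq$ is understood modulo the relation, with all terms of degree $\le6t$. A *pseudo-measure* is a linear functional on the polynomials of degree $\le6t$ that is nonnegative on every $h\sqsupseteq0$. For functionals, $Z\le Z'$ means that $Z'-Z$ is a pseudo-measure. We use the following standard facts, always within the degree bound.

- Pseudo-measures satisfy the Cauchy–Schwarz inequality.
- Products of polynomials $\sqsupseteq0$ are $\sqsupseteq0$.
- Nonnegative univariate polynomials and binary forms are sums of squares. Hence, for vectors $h,h'$ of polynomials and even $q$,
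$$|h+h'|^{2q}\sqsubseteq2^{2q-1}\big(|h|^{2q}+|h'|^{2q}\big). \tag{4}$$
- If $|v|=1$ and $a=v^TWv$, then $0\sqsubseteq a\sqsubseteq1$. By the Markov–Lukács theorem, every polynomial in $a$ that is nonnegative on $[0,1]$ is $\sqsupseteq0$.

The unknowns of the relaxation are pseudo-measures $Z_{ik}=Z_{ki}$ and $Z_{i0}$ in $\theta$, and $M_i$ in $(\theta,\xi,\rho)$, for $i,k\in1..n$. Informally, $Z_{ik}$ links two members of one cluster, $Z_{i0}$ discards observation $i$, and $M_i$ is the population of its cluster. Put $\Omega_i=\sum_{k=1}^nZ_{ik}$ and $\bar\Omega=\frac1r\sum_i\Omega_i$. The constraints are these.

(C1) *Trimming.* $\bar\Omega[1]=1$, and each $\Omega_i+Z_{i0}$ agrees with $\bar\Omega$ on polynomials in $W$.

(C2) *Cluster size.* $(u-n+r)Z_{ik}\le\Omega_i$ for all $i,k\in1..n$.

(C3) *Fit.* $\sum_iM_i[1]\le(1+\tau)n$, and $\sum_kZ_{ik}[h(\theta,x_k)]\le M_i[h(\theta,\xi)]$ for all $i$ and all $h\sqsupseteq0$.

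(C4) *Smoothness.* $M_i[W\nabla h(\xi)]=M_i[\rho\,h(\xi)]$ for all $i$ and all polynomials $h$ of degree $<6t$.

(C5) *Tails.* The following polynomials in $v\in\mathbb R^d$ are sums of squares:

(a) $\sum_{i,k}Z_{ik}\big[(|v|^2-v^TWv)^{q}\{(\kappa p\,v^TWv)^p-(v^T(x_i-x_k))^{2p}\}\big]$, for $q=0$ and $q=2t$;

(b) $n(\kappa t)^{2t}|v|^{4t}-\sum_iM_i[(v^T(\xi-x_i))^{4t}]$;

(c) $n(\kappa p/c)^{2p}|v|^{4p}-\sum_iM_i[(v^T\rho)^{4p}]$;

(d) $\sum_kZ_{ik}\big[(\kappa p)^p|\mu-v|^{2p}-((\mu-v)^T(x_k-\mu))^{2p}\big]$, for each $i$.

This is a semidefinite feasibility program of size $n^{O(1)}(d+1)^{O(t)}$. Under the hypothesis of Lemma 2.3, its size is $n^{O(1)}$ with an absolute exponent. By (C1), every polynomial $h\sqsupseteq0$ in $W$ satisfies
$$
0\le\Omega_i[h]\le\bar\Omega[h],\qquad\sum_i\Omega_i[h]=r\,\bar\Omega[h]. \tag{5}
$$

If $\omega_i=\Omega_i[1]>0$, we define $\hat x_i=\Omega_i[\mu]/\omega_i$ and $\|h\|_i=(\Omega_i[|h|^{2p}]/\omega_i)^{1/2p}$. We call $\hat x_i$ a *core point* if $\|\mu-\hat x_i\|_i\le36R$.

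### 2.5 The algorithm

*Input:* the observed data and $u,c,\Lambda,L$.

*Initialization:* let $A_0$ be $1024/(cu)$ times the SSP-matrix $\sum_i(x_i-\bar x)(x_i-\bar x)^T$.

*Scatter:* for $J=1,2,\dots$, solve the relaxation for the data $A_{J-1}^{-1/2}x_i$ and put
$$A_J=A_{J-1}^{1/2}\big(\Gamma^2\,\bar\Omega[W]+\delta^2I\big)A_{J-1}^{1/2}.$$
Stop as soon as $2A_0\preceq4^JA_J$, and put $A=A_J$.

*Location:* solve the relaxation for the data $A^{-1/2}x_i$. Join two core points if their distance is at most $200R$. The averages of the connected components, transformed back, are the estimates $\hat m_j$.

*Classification:* assign each observation to the nearest $\hat m_j$ w.r.t. $|\cdot|_A$.

Any feasible solution may be used at each step. The relaxation is equivariant under rigid motions, so the set of possible outputs is affine equivariant. A single-valued equivariant version results if a deterministic solver is run in the affine frame of the first $d+1$ affinely independent observations.

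## 3 Robustness of the scatter estimate

**Throughout Sects. 3 and 4, $D$ is regular and at most $e^{-2\Lambda}u/2$ of its points have been replaced.**

Since $e^{-2\Lambda}u/2+\tau n\le U/2$, there is a set $G\subseteq\bigcup_jP_j'$ of $r$ unreplaced indices. The sets $G_j=G\cap P_j$ satisfy $\#G_j\ge n_j-(n-r)\ge n_j/2$. Condition (R1) says that a quadratic form in the coefficients of $h$ is positive semi-definite. Inserting $h(x)=(v^T(x-m_j))^q$ and using [9], we obtain
$$
\frac1{\#G_j}\sum_{k\in G_j}\big(v^T(x_k-m_j)\big)^{2q}\sqsubseteq3(\kappa_0q\,v^TVv)^q,\qquad q\le3t. \tag{6}
$$

### 3.1 Lemma

If $V\preceq I$, then the relaxation is feasible.

**Proof.** Let $\theta_j=(m_j,V^{1/2},(I-V)^{1/2})$. For $i,k\in G_j$ put
$$
Z_{ik}[h]=\frac{h(\theta_j)}{\#G_j},\qquad M_i[h]=\frac{(1+\tau)n_j}{\#G_j}\,E\,h\big(\theta_j,X_j,\rho_{f_j}(X_j)\big).
$$
For $i\notin G$ put $Z_{i0}[h]=h(\theta_1)$, and let all other functionals vanish.

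Constraint (C1) holds because $W=V$ at every $\theta_j$, and (C2) because $\#G_j\ge u-n+r$. Constraint (C3) follows from (R1), and (C4) is (2).

For (C5), note that $M_i[1]\le3$ and $(v^TVv)^q\sqsubseteq|v|^{2q}$. Part (c) is the sum-of-squares form of the second bound in (1), and Part (d) is (6) at $m_j-v$. For (a) and (b), insert $m_j$ and apply (4), (6), and the first bound in (1) in its sum-of-squares form. This gives
$$
\sum_{i,k\in G_j}\frac{(v^T(x_i-x_k))^{2p}}{\#G_j}\sqsubseteq3\,\#G_j\,(4\kappa_0p\,v^TVv)^p,
$$
$$
\sum_{i\in G_j}M_i[(v^T(\xi-x_i))^{4t}]\sqsubseteq6\,\#G_j\,(8\kappa_0t)^{2t}|v|^{4t}.
$$
Both parts follow since $\kappa=12\kappa_0$. □

The next two propositions treat an arbitrary feasible solution. In both, we assume $V\preceq I$, fix a unit vector $v$, and write
$$
y_i=v^Tx_i,\qquad s^2=v^TVv\le1,\qquad a=v^TWv,\qquad\lambda=2\sqrt{\kappa p/c}.
$$
The first says that the solution cannot be too thin.

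### 3.2 Proposition

If $s\ge\delta$, then $\bar\Omega[a]\ge s^2/\Gamma^2$.

**Proof.** We proceed in three steps.

(α) *The rim is sparse.* Let $Y=v^TX_j$ and $\varrho=v^T\rho_{f_j}(X_j)$. Identity (2), applied to functions of $v^Tx$, shows that $Y$ has the density
$$
y\mapsto s^{-2}E[\varrho\,1_{Y>y}]. \tag{7}
$$
We have $\varrho\le\lambda s\{1+(\varrho/\lambda s)^{2p}\}$, and $E(\varrho/\lambda s)^{2p}\le4^{-p}\le\tau$ by (1). Hence this density is at most $(\lambda/s)(P[Y>y]+\tau)$. With $H(y)=\sum_jn_jP[v^TX_j>y]$, it follows that $\ln(H+\tau n)$ has the Lipschitz constant $\lambda/s$.

Choose $b$ with $H(b)+\tau n=e^{-\Lambda/2}u$, and put $\zeta=s\Lambda/(8\lambda)$. For $y\ge b$,
$$
H(y-\zeta)-H(y+\zeta)\le2e^{-\Lambda/2}u\sinh(\Lambda/8)\le\tfrac12e^{-\Lambda/2}u\sinh(\Lambda/2)=\eta u/4 .
$$
By (R2) and (3), at most $\eta u/2+n-r$ of the $y_k$ lie in $[y-\zeta,y+\zeta]$.

(β) *Rim points have distant partners.* Let $h=(1-a)^{2t}$ and $\mathcal I=\{i:y_i\ge b\}$. By (R2), $\#\mathcal I\ge H(b)-\tau n-(n-r)$. Since $e^{-\Lambda/2}u-U\ge\eta U/2$, (5) yields
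$$
\sum_{i\in\mathcal I}\Omega_i[h]\ge\big(\#\mathcal I-(n-r)\big)\bar\Omega[h]\ge\tfrac14\eta U\,\bar\Omega[h].
$$
For $i\in\mathcal I$, Step (α), (C2), and (3) give
$$
\sum_{k:|y_k-y_i|>\zeta}Z_{ik}[h]\ge\Big(1-\frac{\eta u/2+n-r}{u-n+r}\Big)\Omega_i[h]\ge\frac\eta2\,\Omega_i[h].
$$
Now (C5a) with $q=2t$ implies
$$
n(\kappa p)^p\,\bar\Omega[ha^p]\ge\sum_{i,k}Z_{ik}[h](y_i-y_k)^{2p}\ge\tfrac18\tau n\,\zeta^{2p}\,\bar\Omega[h].
$$
Put $\vartheta=4s^2/\Gamma^2$. We have $8/\tau\le e^p$ and $\zeta^2/(e\kappa p)\ge\vartheta$. Therefore
$$
\bar\Omega[h\,(a^p-\vartheta^p)]\ge0. \tag{8}
$$

(γ) *Taking the root.* Since $\vartheta^{-1}\le16\Gamma^8$, we have $e^{-t\vartheta}\le\vartheta^p$. We claim that, for real $a\in[0,1]$,
$$
\tfrac12\vartheta^{1-p}\Big(\frac{1-a}{1-\vartheta/4}\Big)^{2t}(a^p-\vartheta^p)\le a-\vartheta/4 .
$$
Indeed, the left side is at most $-\vartheta/4$ on $[0,\vartheta/4]$. It is nonpositive on $[\vartheta/4,\vartheta]$. On $[\vartheta,1]$ it is at most $\frac12\vartheta^{1-p}e^{-t\vartheta}\le\vartheta/2$. By the Markov–Lukács theorem we may apply $\bar\Omega$ to the inequality, and (8) gives $\bar\Omega[a]\ge\vartheta/4$. □

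The second proposition says that the solution cannot be too wide. No bound on the spread of the means or on the outliers is needed.

### 3.3 Proposition

We have $\bar\Omega[a]\le\Gamma\max\{s,\delta\}$.

**Proof.** Put
$$
\sigma=2\sqrt p\,\max\{s,\delta\},\qquad z=\tfrac12\sqrt{1+\Lambda},\qquad\beta=\frac z{2\sigma}\le\frac1{11\delta},\qquad b=\max_jv^Tm_j .
$$
We test (C4) with the smooth step $F(y)=\Phi(\beta(y-b-3\sigma))$. Let $\Psi$ be the sum of the $r$ smallest of the $n$ numbers $\varphi_k=F'(y_k)/\beta$.

(α) *The data end in a cliff:*
$$
\Psi\ge z\eta U/3,\qquad\sum_kF(y_k)\le\Psi/z+2(n-r)+3\tau n. \tag{9}
$$
By (1) with $q=p$ and by (R2), all but $3\tau n$ clean points project to within $\sigma$ of their projected mean. Hence at least $u-2(n-r)-3\tau n\ge0.9\,\eta u$ terms of $\Psi$ belong to points with $|y_k-b|\le\sigma$. Each of these terms is at least
$$\phi(2z)=\phi(1)e^{-\Lambda/2}\ge2\phi(1)ze^{-\Lambda}.$$
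This proves the first estimate.

If $y_k\le b+\sigma$, then the argument of $\Phi$ is at most $-z$, so that $F(y_k)\le\varphi_k/z$. At most $n-r+3\tau n$ of the $y_k$ exceed $b+\sigma$, and $n-r$ indices do not enter $\Psi$. This proves the second estimate.

(β) *Local polynomial approximation.* Let $T^2=6L/\delta$ and $\epsilon=e^{-T^2/2}\le\tau\delta$. Lemma A.1 provides, for each $i$, a polynomial $Q_i$ of degree $\le2t$ such that, on all of $\mathbb R$,
$$
|F-Q_i|\le e_i,\quad|F'-Q_i'|\le\beta e_i,\qquad\text{where}\quad e_i(y)=\epsilon+\frac{(\beta T(y-y_i))^{2t}}{(2t)!}.
$$
Hence the univariate polynomials $Q_i+e_i$, $1-Q_i+e_i$, and $Q_i'+\beta e_i$ are nonnegative, and so they are sums of squares. Inside $M_i$, they are evaluated at $v^T\xi$.

Write $M[h_i]=\sum_iM_i[h_i]$, $\varrho=v^T\rho$, and $\nu=(\varrho/\lambda)^{2p}$. By (C3) and (C5c), $M[1]\le2n$ and $M[\nu^2]\le\tau^2n$. By (C5b), $(2t)!\ge(2t/e)^{2t}$, and the choice of $t$,
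$$
M[(e_i-\epsilon)^2]\le n\Big(\frac{e^2\kappa\beta^2T^2}{4t}\Big)^{2t}\le ne^{-2t}\le\epsilon^2n .
$$
Cauchy–Schwarz now gives
$$
M[e_i]\le4\epsilon n,\qquad M[\nu]\le2\tau n,\qquad M[\nu e_i]\le\tau n. \tag{10}
$$

(γ) *The populations have little mass under the step.* Apply (C3) to $1-Q_i+e_i$, sum over $i$, and use the symmetry of $Z_{ik}$ and (5):
$$
r-\sum_kF(y_k)\le\sum_k\omega_k\big(1-F(y_k)\big)\le M[1-Q_i+e_i].
$$
With (C3), (9), and (10), this yields
$$
M[Q_i]\le\Psi/z+3(n-r)+8\tau n. \tag{11}
$$

(δ) *Stein's identity.* We use in turn (5), symmetry, (C3), and (C4) together with $a\sqsubseteq1$ and (10):
$$
\beta\Psi\,\bar\Omega[a]\le\sum_kF'(y_k)\Omega_k[a]=\sum_{i,k}F'(y_k)Z_{ik}[a]\le M[a(Q_i'+\beta e_i)]\le M[\varrho Q_i]+\tau n. \tag{12}
$$
The polynomials $\lambda(1+\nu)\mp\varrho$ in $\varrho$ are nonnegative. Multiply them by $Q_i+e_i$ and $e_i$, respectively, and add. Using also $Q_i\sqsubseteq1+e_i$, we find
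$$
\varrho Q_i\sqsubseteq\lambda(1+\nu)(Q_i+2e_i)\sqsubseteq\lambda\big\{Q_i+2e_i+\nu(1+3e_i)\big\}.
$$
Inserting (10) and (11) in (12), and then using (9), we obtain
$$
\beta\Psi\,\bar\Omega[a]\le\lambda\big\{\Psi/z+3(n-r)+22\tau n\big\}\le\lambda(\Psi/z+2U)\le\frac{7\lambda\Psi}{z\eta}.
$$
Finally, $4z^2\eta=(1+\Lambda)(1-e^{-\Lambda})\ge\Lambda$. Hence $\bar\Omega[a]\le56\lambda\sigma/\Lambda\le\Gamma\max\{s,\delta\}$. □

### 3.4 Theorem (Robustness of the scatter estimate)

Let $f_1,\dots,f_g\in\mathcal F(V,c)$ have arbitrary means, let $D$ be regular, and let at most $e^{-2\Lambda}u/2$ points be replaced arbitrarily.

(a) All programs met by the algorithm are feasible. The Scatter step stops after at most $2+\log_4\lambda_{\max}(V^{-1}A_0)$ of them.

(b) Its output satisfies
$$V\preceq A\preceq6\Gamma^6V.$$
In particular, $V_j\preceq A\preceq(6\Gamma^6/c)V_j$ for the covariance matrix $V_j$ of every cluster.

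**Proof.** We first show $V\preceq A_0$. Let $v\ne0$ and $s^2=v^TVv$. By (7) and (1), the density of $v^TX_1$ is at most $1/(\sqrt c\,s)$. By (R2), an interval of length $\sqrt c\,s/8$ therefore contains the projections of at most $n_1/4$ points of $P_1$. So at least $u/4$ points of $G_1$ project farther than $\sqrt c\,s/16$ from $v^T\bar x$. This gives $v^TA_0v\ge s^2$.

Now suppose $V\preceq A_{J-1}$, and pass to coordinates in which $A_{J-1}=I$. The program is feasible by Lemma 3.1. For a unit vector $v$, Propositions 3.2 and 3.3 show
$$
s^2\le\Gamma^2\bar\Omega[a]+\delta^2\le\Gamma^3\max\{s,\delta\}+\delta^2\le\tfrac14+2\Gamma^6s^2,
$$
the first inequality being trivial if $s<\delta$. That is,
$$V\preceq A_J\preceq\tfrac14A_{J-1}+2\Gamma^6V.$$
By induction, $V\preceq A_J\preceq4^{-J}A_0+\frac83\Gamma^6V$. The lower bound shows that the stopping rule is met once $2A_0\preceq4^JV$, which proves (a). When it is met, $A_J\preceq\frac12A_J+\frac83\Gamma^6V$, which proves (b). □

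The magnitude of the outliers enters only the number of programs, and only through its logarithm.

## 4 Restricted breakdown point of the means

We now analyse the Location step. In the two lemmas, $V\preceq I$ and a feasible solution is given. For an index $i$ with $\omega_i>0$ and a cluster $l$, put
$$
\Omega_i^l=\sum_{k\in G_l}Z_{ik},\qquad\|h\|_{il}=\big(\Omega_i^l[|h|^{2p}]/\omega_i\big)^{1/2p}\le\|h\|_i .
$$
By (4), both quantities obey $\|h+h'\|\le2\max\{\|h\|,\|h'\|\}$. By (C2) and (3), the $n-r$ indices outside $G$ contribute at most $(1-\eta)\Omega_i$, so that
$$
\eta\,\Omega_i\le\sum_l\Omega_i^l. \tag{13}
$$
For $y\in\mathbb R^d$, the number
$$\chi_i(y)=\max_l\|1\|_{il}\,|y-m_l|$$
measures the distance from $y$ to the natural clusters with which $i$ is linked.

### 4.1 Lemma

If $\omega_i>0$ and $y\in\mathbb R^d$, then
$$
\|\mu-y\|_i\le\max\{3\chi_i(y),18R\},\qquad\chi_i(y)\le\max\{2\|\mu-y\|_i,8R\}.
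$$

**Proof.** Let $h=\mu-m_l$. For $k\in G_l$, write $|h|^2=h^T(x_k-m_l)-h^T(x_k-\mu)$. By (4),
$$
\Omega_i^l[|h|^{4p}]\le2^{2p-1}\Big\{\sum_{k\in G_l}Z_{ik}\big[(h^T(x_k-m_l))^{2p}\big]+\sum_kZ_{ik}\big[(h^T(x_k-\mu))^{2p}\big]\Big\}.
$$
Estimate the first sum with $Z_{ik}\le(2/u)\Omega_i$ and (6), and the second with (C5d) at $v=m_l$. We obtain
$$
\Omega_i^l[|h|^{4p}]\le2^{2p-1}(2n/u+1)(\kappa p)^p\,\Omega_i[|h|^{2p}]\le R^{2p}\,\Omega_i[|h|^{2p}].
$$
By Cauchy–Schwarz, $\|h\|_{il}^2\le R\,\|1\|_{il}\|h\|_i$.

Abbreviate $\alpha=\|\mu-y\|_i$, $\chi=\chi_i(y)$, and $N=\max_l\|\mu-m_l\|_{il}$. The last estimate and the weak triangle inequality give
$$
N^2\le2R\max\{\alpha,\chi\},\qquad\chi\le2\max\{N,\alpha\}.
$$
Since $(g/\eta)^{1/2p}\le e^{1/8}$, (13) gives $\alpha\le3\max\{N,\chi\}$.

If $\alpha>3\chi$, then $\alpha^2\le9N^2\le18R\alpha$. If $\chi>2\alpha$, then $\chi^2\le4N^2\le8R\chi$. □

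### 4.2 Lemma

(a) Every core point lies within $100R$ of some $m_l$.

(b) Every $m_j$ lies within $18R$ of some core point.

**Proof.** (a) For a core point, Lemma 4.1 gives $\chi_i(\hat x_i)\le72R$. By (13), some $l$ satisfies $\|1\|_{il}\ge(\eta/g)^{1/2p}\ge e^{-1/8}$. Hence $|\hat x_i-m_l|\le72e^{1/8}R\le100R$.

(b) Fix $l$, and let $v$ be a unit vector with $v^T(m_j-m_l)=|m_j-m_l|$. For $i\in G_j$ and $k\in G_l$,
$$
|m_j-m_l|=v^T(m_j-x_i)+v^T(x_i-x_k)+v^T(x_k-m_l).
$$
Take $L^{2p}$-norms w.r.t. the weights $Z_{ik}[1]$ on $G_j\times G_l$, whose row and column sums are at most 1. By (6) and by (C5a) with $q=0$, each of the three terms has norm at most $n^{1/2p}\sqrt{\kappa p}$. Minkowski's inequality and summation over $l$ yield
$$
\sum_{i\in G_j,\ \omega_i>0}\omega_i\,\chi_i(m_j)^{2p}\le gn(9\kappa p)^p .
$$
By (5) and (3), $\sum_{i\in G_j}\omega_i\ge\eta u$. Since $gn/(\eta u)\le e^{2L}$, some $i$ with $\omega_i>0$ has $\chi_i(m_j)\le3e^{1/4}\sqrt{\kappa p}\le2R$. Lemma 4.1 gives $\|\mu-m_j\|_i\le18R$.

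Jensen's inequality for $y^{2p}$ holds for normalized pseudo-measures, since $y^{2p}$ minus any of its tangents is a sum of squares. Applying it to the component of $\mu-m_j$ along $\hat x_i-m_j$, we get $|\hat x_i-m_j|\le18R$. Thus $\|\mu-\hat x_i\|_i\le36R$, and $\hat x_i$ is a core point. □

We say that $D$ has the *separation property* if
$$
|m_j-m_l|_V\ge\Delta:=2000\,R\,\Gamma^3\qquad\text{for all }j\ne l. \tag{14}
$$
The number $\Delta$ is an absolute multiple of $\Gamma^3\sqrt L$. It does not depend on the dimension.

### 4.3 Theorem (Robust recovery of the clusters)

Let $f_1,\dots,f_g\in\mathcal F(V,c)$, and let $D$ be regular and have the separation property.

(a) Let at most $e^{-2\Lambda}u/2$ points be replaced arbitrarily. Then the algorithm returns exactly $g$ means. After renumbering, $|\hat m_j-m_j|_V\le\Delta/8$ for all $j$, and at most $e^{-L}n$ unreplaced observations are misclassified.

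(b) Let $n_1=u$. There are a second regular data set with the separation property and a common modification of both by at most $\lceil u/2\rceil$ replacements, such that no $g$ points satisfy the bound on the means in (a) for both data sets. Hence no estimator has Property (a) under $\lceil u/2\rceil$ replacements.

**Proof.** (a) Pass to coordinates in which $A=I$. By Theorem 3.4, $V\preceq I$ and $|x|_V\le2.5\,\Gamma^3|x|$. So the means are at least $800R$ apart.

By Lemma 4.2, the core points fall into $g$ nonempty classes, one within $100R$ of each mean. Two points of one class are joined, and two points of different classes are not. Hence there are $g$ components and $|\hat m_j-m_j|\le100R$. This gives the bound on the means.

Suppose that an unreplaced point $x$ of $P_j$ is assigned to $l\ne j$. Let $v$ be the unit vector pointing from $\hat m_j$ to $\hat m_l$. Then $v^T(x-\hat m_j)\ge300R$, and so $v^T(x-m_j)\ge200R$. By (1), this half-space has $f_j$-probability at most $\tau$. By (R2), it contains at most $2\tau n_j$ points of $P_j$. Summing over $j$ and $l$ gives at most $2g\tau n\le e^{-L}n$ errors.

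(b) Translate $f_1$ and the points of $P_1$ by a vector so long that the new mean is at $|\cdot|_V$-distance at least $\Delta$ from all old means. The new data set is regular and has the separation property. Translating only $\lceil u/2\rceil$ points of $P_1$ gives the common modification. The $g+1$ means cannot all lie within $\Delta/8$ of $g$ points. □

In the terminology of [12], the restricted breakdown point of $A$ w.r.t. the regular data sets exceeds $e^{-2\Lambda}u/(2n)$. So does that of the means w.r.t. the regular data sets with the separation property. For clusters of equal size, the bound tends to $1/(2g)$ as $\Lambda\to0$. This is the value obtained for the global optimum of the TDC in [12, Corollary 4.6].

## 5 Two regimes

Let $w=u/n\le1/2$. In this section, implied constants depend only on $c$ and $\gamma$.

### 5.1 Corollary

Let the clusters be drawn from densities in $\mathcal F(V,c)$, and let $0<\gamma<1$. Consider either column of the table, and let $n$ be at least the stated sample size.

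| | Small contamination | Near breakdown |
|---|---|---|
| Replacements | $\le w^2n/2$ | $\le(1-\gamma)wn/2$ |
| Sample size | $(d+1)^{O(\ln(1/w))}$ | $(d+1)^{O(\ln^{11}(1/w))}$ |
| Scatter factor $K$ | $O(1)$ | $O(\ln^6(1/w))$ |
| Separation $\Delta$ | $O(\ln^{1/2}(1/w))$ | $O(\ln^{7/2}(1/w))$ |

With probability at least $1-u^{-1/4}$, the following holds for every choice of the replacements. The algorithm solves $O(1+\ln\lambda_{\max}(V^{-1}A_0))$ semidefinite programs of size $n^{O(1)}$ and returns $A$ with $V\preceq A\preceq KV$. If the means are $\Delta$-separated w.r.t. $|\cdot|_V$, then it also finds $g$ and misclassifies at most $w^{15}n$ unreplaced observations.

**Proof.** Take $\Lambda=\frac12\ln(1/w)$ in the first column and $\Lambda=\gamma/2$ in the second. In both, take $L=\lceil15\ln(1/w)+\ln(1/\eta)\rceil$. Then $\Gamma=O(1)$ and $\Gamma=O(\ln(1/w))$, respectively. Apply Lemma 2.3 and Theorems 3.4 and 4.3. □

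The separation in the first column has the optimal order for the stated error. Indeed, two equally weighted normal populations at Mahalanobis distance $\Delta$ have the Bayes error $\Phi(-\Delta/2)$.

The exponent in the first column is of the order of the lower bound in [10]. That result concerns equal-weight mixtures of $g$ homoscedastic normal populations, for large $g$ and $d\ge(\log g\log d)^2$. It states that a statistical query algorithm needs $2^{d^{\Omega(1)}}$ queries or accuracy $d^{-\Omega(\log g)}$ to distinguish such mixtures from $N(0,I)$, even without outliers. Its authors note that the components may be taken well separated. We do not claim that the powers of the logarithm in the second column are optimal.

Some smoothness is indispensable for Theorem 3.4. The uniform law on $[0,1]$ is an equal mixture of $g$ copies of itself, and also of $g$ uniform laws on intervals of length $1/g$. Tail bounds and covariance constraints alone thus leave the within-cluster variance undetermined by a factor $g^2$. We leave open whether the score condition can be dropped for separated clusters.

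## A Appendix

### A.1 Lemma

Let $F(y)=\Phi(\beta(y-b))$ with $\beta>0$, let $T\ge1$, let $t\ge1$ be an integer, and let $y_0\in\mathbb R$. There is a polynomial $Q$ of degree $\le2t$ such that, for all $y$,
$$
\max\big\{|F(y)-Q(y)|,\ |F'(y)-Q'(y)|/\beta\big\}\le e^{-T^2/2}+\frac{(\beta T(y-y_0))^{2t}}{(2t)!}.
$$

**Proof.** We may assume $\beta=1$ and $b=0$. Put
$$
\Phi_T(y)=\frac12+\frac1\pi\int_0^T\frac{\sin\omega y}{\omega}\,e^{-\omega^2/2}\,d\omega .
$$
By Fourier inversion, $\Phi_\infty=\Phi$. Hence $|\Phi-\Phi_T|$ and $|\phi-\Phi_T'|$ are at most $\pi^{-1}\int_T^\infty e^{-\omega^2/2}d\omega\le e^{-T^2/2}$. Moreover, $|\Phi_T^{(k)}|\le T^{k-1}/2$ for $k\ge1$.

Let $Q$ be the Taylor polynomial of $\Phi_T$ of degree $2t$ at $y_0$. Lagrange's remainder bounds $|\Phi_T'-Q'|$ by $\frac12(T(y-y_0))^{2t}/(2t)!$. The difference $\Phi_T-Q$ is the remainder after degree $2t-1$ minus the term of degree $2t$. Each of these two obeys the same bound. □
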